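\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\SD}{\textit{SD}}
\DeclareMathOperator{\AD}{\textit{AD}}
\DeclareMathOperator{\LD}{\textit{LD}}
\DeclareMathOperator{\SphD}{\textit{SphD}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}

\title{\MakeUppercase{Depth Functions from Pairs of Points and Hilbert's Fourth Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical depth, lens depth, and the other $\beta$-skeleton depths can be evaluated in $O(dn^2)$ time because they are averages over pairs of data points. We determine which such averages are \emph{monotone}, meaning that for every centrally symmetric density on $\R^d$, $d\geq2$, they are nonincreasing along rays from the center.

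Our first main result concerns bounded, nonnegative, symmetric Borel kernels of two points that are invariant under translation and scaling. Such a kernel defines a monotone depth that vanishes at infinity if and only if it agrees almost everywhere with a continuous pseudometric on the sphere of directions for which shortest great-circle arcs are shortest paths. These are the objects of Hilbert's fourth problem. Up to a factor, the only rotation invariant depth among them is the mean angle subtended by two random points. It also follows that the $\beta$-skeleton depth is not monotone for any $1\leq\beta<\infty$.

Our second main result concerns influence regions of any number of points that commute with rigid motions and are unions of a fixed number of compact convex sets. Such a region must depend on at least $d+1$ points in order to define a nonzero monotone depth. Simplicial depth attains this bound. Finally, for planar points in general position, we show that the asymptotically best constant in the inequality between spherical depth and simplicial depth is $\frac43$.
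\end{abstract}

\section{Introduction}

A data depth ranks the points of $\R^d$ from central to outlying with respect to a distribution or a data set. For a symmetric distribution there is little doubt about how this ranking should behave. The center should come first, and the depth should fall to zero as a point moves away from it. These requirements were proved for simplicial depth by Liu~\cite{liu}, and they are part of the framework of Zuo and Serfling~\cite{zuo}. However, simplicial depth is an average over $(d+1)$-tuples of data points, and computing it is \#P-hard when $d$ is part of the input~\cite{afshani}.

Several authors have therefore replaced the simplex by an \emph{influence region} of two points. In 2006, Elmore, Hettmansperger, and Xuan~\cite{elmore} used the ball having the two points as a diameter, which gives \emph{spherical depth}. In 2011, Liu and Modarres~\cite{lens} introduced \emph{lens depth}. Yang and Modarres~\cite{yang} placed both in the family of \emph{$\beta$-skeleton depths}. Bremner and Shahsavarifar~\cite{bremner} gave subquadratic algorithms for this family in the plane and compared it with simplicial depth. The attraction of the family was that it appeared to combine the properties above with a running time linear in $d$.

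In 2017, Kleindessner and von Luxburg~\cite{kleindessner} reported a gap in the published proofs of maximality at the center. Geenens, Nieto-Reyes, and Francisci~\cite{geenens} later gave symmetric distributions for which lens depth is neither maximal at the center nor monotone. Enlarged simplices fail in the same way~\cite{francisci}. These are statements about individual depths. They leave open whether some other region would work, and more generally which averages over few points have the required properties.

In this paper, we answer the question for pairs, under the assumptions that the kernel is bounded, nonnegative, and invariant under translation and scaling. No continuity is assumed. By Theorem~\ref{thm:pairs}, the kernels that give a monotone depth vanishing at infinity are exactly the \emph{projective pseudometrics} on the sphere of directions around the query point. The study of metrics for which straight lines are shortest paths is Hilbert's fourth problem~\cite{alexander,ambartzumian,busemann,pogorelov}. The examples given by Busemann's integral construction correspond to the \emph{integrated dual depths} of Cuevas and Fraiman~\cite{cuevas}, whose monotonicity is elementary. The main content of the theorem is the converse direction. It rules out bounded influence regions of two points, of any shape, that commute with translations and scalings. It also shows that only one rotation invariant depth remains.

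We then ask whether a few more points would help. For regions that commute with rigid motions and are unions of a fixed number of compact convex sets, Theorem~\ref{thm:order} shows that $d+1$ points are necessary. We also describe how to compute the remaining rotation invariant depth, and we answer the closing question of~\cite{bremner} on the ratio of spherical depth to simplicial depth for planar points in general position.

\section{Depth Functions of Finite Order}

Throughout, $d\geq2$, and a \emph{distribution} is a probability measure on $\R^d$ that has a density. We write $\gamma$ for the standard Gaussian distribution, and $\cone(v,v')$ for the set of nonnegative combinations of $v$ and $v'$.

\begin{defn}
A \emph{kernel of order $k$} is a bounded Borel function $\varphi:(\R^d)^k\to[0,\infty)$. The depth of $q\in\R^d$ with respect to a distribution $F$ is
\[
D_\varphi(q;F)=\E\,\varphi(X_1-q,\dots,X_k-q),
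\]
where the $X_i$ are independent observations from $F$. The kernel is \emph{scale invariant} if $\varphi(\lambda x)=\varphi(x)$ for all $\lambda>0$. A \emph{pair kernel} is a symmetric, scale invariant kernel of order two.
\end{defn}

These are the translation invariant depths of Type~A in~\cite{zuo}. Symmetrizing a kernel in its arguments does not change the depth. For a data set of $n$ points, the expectation is replaced by the average over all $\binom nk$ subsets.

\begin{defn}
The depth $D_\varphi$ is \emph{monotone} if $t\mapsto D_\varphi(c+te;F)$ is nonincreasing on $[0,\infty)$ for every unit vector $e$ and every distribution $F$ that is centrally symmetric about $c$. It \emph{vanishes at infinity} if $D_\varphi(q;F)\to0$ as $\Vert q\Vert\to\infty$, for every distribution $F$.
\end{defn}

\begin{defn}
An \emph{influence region of order $k$} assigns a set $R(x)\subseteq\R^d$ to every $x\in(\R^d)^k$. We require that $R$ commute with translations and that $\{(x,q):q\in R(x)\}$ be a Borel set. Its depth is $P[q\in R(X_1,\dots,X_k)]$, and its kernel is the indicator $I(0\in R(x))$.
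\end{defn}

The convex hull of $d+1$ points gives simplicial depth ($\SD$). For $1\leq\beta<\infty$, the $\beta$-skeleton region of $x$ and $y$ is the intersection of the balls of radius $\frac\beta2\Vert x-y\Vert$ centered at $\frac\beta2x+(1-\frac\beta2)y$ and $\frac\beta2y+(1-\frac\beta2)x$. The cases $\beta=1$ and $\beta=2$ give spherical depth ($\SphD$) and lens depth ($\LD$).

\begin{note}\label{note:tv}
Since $\varphi$ is bounded, $D_\varphi(q;F)$ is continuous in $F$ for the total variation distance, uniformly in $q$. A small translation changes a density by little in this distance. Hence $D_\varphi(q;F)$ is also continuous in $q$.
\end{note}

\subsection{Projective Pseudometrics and Angle Depth}

\begin{defn}
A \emph{projective pseudometric} is a continuous pseudometric $\delta$ on the unit sphere $\Sp$ such that
\[
\delta(u,w)=\delta(u,v)+\delta(v,w)
\]
whenever $v$ lies on a shortest great-circle arc from $u$ to $w$. For nonzero vectors we put $\delta(x,y)=\delta(x/\Vert x\Vert,y/\Vert y\Vert)$, and we put $\delta(x,y)=0$ if $x$ or $y$ is zero. Thus $\delta$ is a pair kernel.
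\end{defn}

It suffices to check additivity for $w\neq\pm u$, since the other cases follow by continuity. For $w=-u$, it says that
\begin{equation}\label{eq:antipodal}
\delta(u,v)+\delta(-u,v)=\delta(u,-u)\quad\text{for all }v\neq0.
\end{equation}

The basic example is the angle divided by $\pi$. We call its depth the \emph{angle depth}:
\[
\AD(q;F)=\frac1\pi\,\E\,\angle X_1qX_2 .
\]
More generally, let $m$ be a finite even measure on $\Sp$ that vanishes on every great subsphere. Busemann's construction~\cite{busemann} gives the projective pseudometric
\begin{equation}\label{eq:crofton}
\delta_m(u,v)=m\{\xi:\langle\xi,u\rangle\langle\xi,v\rangle<0\}.
\end{equation}
Its depth is $2\int p_\xi(1-p_\xi)\,dm(\xi)$, where $p_\xi=P[\langle\xi,X_1-q\rangle\leq0]$. Up to a factor, this is an integrated dual depth~\cite{cuevas}. Angle depth is the case in which $m$ is uniform.

\section{Classification of the Depths Defined by Pairs}

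\subsection{Projective Pseudometrics Give Monotone Depths}

The first lemma is Proposition~21 of Book~I of Euclid's \emph{Elements}, whose proof uses only additivity and the triangle inequality.

\begin{lemma}\label{lm:euclid}
Let $\delta$ be a projective pseudometric, let $v,v',y$ be nonzero vectors, and let $h\in\cone(v,v')$ with $y+h\neq0$. Then
\[
\delta(v,y+h)+\delta(v',y+h)\leq\delta(v,y)+\delta(v',y).
\]
\end{lemma}

\begin{proof}
Write $h=av+bv'$ with $a,b\geq0$, and put $w=y+av$. By continuity we may assume $w\neq0$. Since $w\in\cone(v,y)$,
\[
\delta(v,w)+\delta(v',w)\leq\delta(v,w)+\delta(w,y)+\delta(v',y)=\delta(v,y)+\delta(v',y).
\]
The same step, with $v$ and $v'$ exchanged, leads from $w$ to $w+bv'=y+h$.
\end{proof}

\begin{lemma}\label{lm:sufficient}
If $\delta$ is a projective pseudometric, then $D_\delta$ is monotone and vanishes at infinity.
\end{lemma}

\begin{proof}
Let $F$ be symmetric about $c$. Let $X,Y$ be independent observations, and put $X'=2c-X$ and $Y'=2c-Y$. Then
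\[
4D_\delta(q;F)=\E\sum_{U\in\{X,X'\}}\ \sum_{V\in\{Y,Y'\}}\delta(U-q,V-q).
\]
Let $q=c+te$ and $q'=c+t'e$ with $0<t<t'$, and put $h=q-q'$. Since $(Y-q)+(Y'-q)=-2te$, we have $h\in\cone(Y-q,Y'-q)$. By Lemma~\ref{lm:euclid}, the sum does not increase when each $U-q$ is replaced by $U-q'$. Likewise $h\in\cone(X-q',X'-q')$, so the sum does not increase when each $V-q$ is then replaced by $V-q'$. The case $t=0$ follows from Note~\ref{note:tv}.

For any $F$, the angle $\angle XqY$ tends to zero as $\Vert q\Vert\to\infty$. Uniform continuity of $\delta$ and bounded convergence give $D_\delta(q;F)\to0$.
\end{proof}

\subsection{Monotone Depths Come from Projective Pseudometrics}

We first treat pair kernels that are \emph{regular}, in the sense that for some constant $C$,
\begin{equation}\label{eq:regular}
|\varphi(Bx,By)-\varphi(x,y)|\leq C\Vert B-\mathrm{Id}\Vert
\end{equation}
for all $x,y$ and all matrices $B$ with $\Vert B-\mathrm{Id}\Vert\leq\frac12$. In Lemmas~\ref{lm:tests}--\ref{lm:equal}, $\varphi$ is a regular pair kernel whose depth is monotone and vanishes at infinity. The plan is to find a pseudometric in the behavior of $\varphi$ when one point is far away, and then to show that $\varphi$ equals this pseudometric.

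Let $\Omega$ be the set of linearly independent pairs. A pair $(x,y)\in\Omega$ can be mapped to any nearby pair $(x',y')$ by a matrix close to the identity. The same matrix maps $(Lx,y)$ to $(Lx',y')$. By~\eqref{eq:regular}, the functions $(x,y)\mapsto\varphi(Lx,y)$, $L>0$, are therefore equicontinuous on $\Omega$. By the Arzel\`a--Ascoli theorem, there is a sequence $T_j\to\infty$ such that, with the notation
\[
\Avg f(L)=\lim_{j\to\infty}\frac1{\log T_j}\int_1^{T_j}f(L)\,\frac{dL}{L},
\]
the function $G(x,y)=\Avg\varphi(Lx,y)$ exists and is continuous on $\Omega$.

The function $G$ is nonnegative and satisfies~\eqref{eq:regular} on $\Omega$. It depends only on the directions of $x$ and $y$, because rescaling $L$ does not change $\Avg$ and $\varphi$ is scale invariant. Equicontinuity also gives
\begin{equation}\label{eq:tail}
\Avg\varphi(Lx+z,y)=G(x,y)\quad\text{for }(x,y)\in\Omega,\ z\in\R^d.
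\end{equation}

\begin{lemma}\label{lm:tests}
For $h\neq0$ and independent observations $Y,Y'$ from any distribution,
\begin{equation}\label{eq:cluster}
\E\big[\varphi(Y+h,Y'+h)-\varphi(Y,Y')\big]+2\,\E\big[G(h,Y+h)-G(h,Y)\big]\leq0 .
\end{equation}
Moreover, if $(v,v')\in\Omega$ and $h\in\cone(v,v')$, then
\begin{equation}\label{eq:far}
G(v,y+h)+G(v',y+h)\leq G(v,y)+G(v',y)
\end{equation}
whenever the four pairs in~\eqref{eq:far} belong to $\Omega$.
\end{lemma}

\begin{proof}
Let $V$ be independent of $Y,Y'$, with a distribution symmetric about $h$. For $0<\epsilon\leq1$ and $L\geq1$, let $F_L$ be the mixture of the distributions of
\[
LV,\qquad Y,\qquad 2Lh-Y
\]
with weights $1-\epsilon$, $\epsilon/2$, $\epsilon/2$. It is symmetric about $Lh$. The points $0$ and $-h$ lie in this order on a ray from $Lh$, so
\[
D_\varphi(-h;F_L)-D_\varphi(0;F_L)\leq0.
\]
We expand this difference according to the components from which the two observations are drawn.

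If both come from the first component, or one from the first and one from the third, the contribution tends to zero as $L\to\infty$. To see this, divide both arguments by $L$ and use the continuity of $\varphi$ on $\Omega$. If both come from the third component, the contribution tends to zero because the depth with respect to the distribution of $-Y$ vanishes at infinity.

To the remaining contributions we apply $\Avg$, using~\eqref{eq:tail} and bounded convergence. Writing $\Delta$ for the left side of~\eqref{eq:cluster}, we obtain
\[
\frac{\epsilon^2}{4}\Delta+\epsilon(1-\epsilon)\,\E\big[G(V,Y+h)-G(V,Y)\big]\leq0 .
\]
Taking $\epsilon=1$ proves~\eqref{eq:cluster}. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\E\,G(V,Y+h)\leq\E\,G(V,Y)$.

If $h=av+bv'$ with $a,b>0$, let $V$ concentrate near the two points $2av$ and $2bv'$, whose midpoint is $h$, and let $Y$ concentrate near $y$. This proves~\eqref{eq:far}. The case $ab=0$ follows by continuity.
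\end{proof}

\begin{lemma}\label{lm:metric}
The function $G$ extends continuously to $\Sp\times\Sp$, and $\delta(v,y)=G(v,y)-G(v,v)$ is a projective pseudometric.
\end{lemma}

\begin{proof}
Fix a unit vector $v$ and a sign $s=\pm1$. Let $y\neq y'$ be points of the hyperplane $sv+v^\perp$ that differ from $sv$ and are within distance $\frac14$ of it. Apply~\eqref{eq:far} with $v'=h=y'-y$. The linear map $Bz=z+s\langle z,v\rangle h$ fixes $h$ and sends $y$ to $y'$. Hence
\[
G(v,y')-G(v,y)\leq G(h,y)-G(h,y')\leq C\Vert y'-y\Vert .
\]
The same bound holds with $y$ and $y'$ exchanged. Thus $G(v,y)$ has a limit $G(v,sv)$ as $y\to sv$, and the convergence is uniform in $v$. Inequality~\eqref{eq:regular} passes to this limit, so $G(v,sv)$ is continuous in $v$. This gives the continuous extension. By continuity, \eqref{eq:far} now holds whenever $y$ and $y+h$ are nonzero.

Let $(v,v')\in\Omega$, let $y\neq0$, and let $w\in\cone(v,v')$ be nonzero. Taking $h=tw$ in~\eqref{eq:far} and letting $t\to\infty$ gives
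\[
\delta(v,w)+\delta(v',w)\leq\delta(v,y)+\delta(v',y).
\]
So the function $y\mapsto\delta(v,y)+\delta(v',y)$ attains its minimum at every such $w$. The choices $w=v$ and $w=v'$ show that the minimum equals both $\delta(v',v)$ and $\delta(v,v')$. This proves symmetry, the triangle inequality, and additivity. They extend to all $v,v'$ by continuity. The triangle inequality with $v'=v$ gives $\delta\geq0$.
\end{proof}

\begin{lemma}\label{lm:equal}
With $\delta$ as in Lemma~\ref{lm:metric}, we have $\varphi=\delta$ almost everywhere.
\end{lemma}

\begin{proof}
Put $\eta=\varphi-\delta$. Let $(x,y)\in\Omega$ and $h=-sx$ with $0<s<1$. In~\eqref{eq:cluster}, let $Y$ be $x+rZ$ with probability $1-\alpha$ and $y+rZ$ with probability $\alpha$, where $Z\sim\gamma$.

Let $r\to0$. Two observations from the same component contribute terms of the form $D_\varphi(-p/r;\gamma)$, with $p\in\{x,y,x+h,y+h\}$, and these tend to zero. Also $G(h,x+h)=G(h,x)$, because $x+h$ has the same direction as $x$. Dividing by $2\alpha$ and letting $\alpha\to0$, we are left with
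\[
\varphi(x+h,y+h)-\varphi(x,y)+\delta(-x,y+h)-\delta(-x,y)\leq0 .
\]
By~\eqref{eq:antipodal}, this says that $\eta(x+h,y+h)\leq\eta(x,y)$.

If $y=x+Lz$, then the pair $(x+h,y+h)$ is a positive multiple of $(x,x+\frac{L}{1-s}z)$. Consequently, for $(x,z)\in\Omega$, the function $L\mapsto\eta(x,x+Lz)$ is nonincreasing on $(0,\infty)$. By~\eqref{eq:tail} and the symmetry of $\varphi$, its limit at infinity is
\[
G(z,x)-\delta(z,x)=G(z,z)\geq0 .
\]
Hence it is nonnegative.

Now let $X,Z_1,Z_2$ be independent observations from $\gamma$, and put $W=Z_2-Z_1$. For $0<L\leq1$,
\[
0\leq\E\,\eta(X,X+W)\leq\E\,\eta(X,X+LW)\leq\E\,\varphi(X,X+LW).
\]
As $L\to0$, the total variation distance between the laws of $(X,W)$ and $(X+LZ_1,W)$ tends to zero. Therefore
\[
\E\,\varphi(X,X+LW)=\E\,\varphi(X+LZ_1,X+LZ_2)+o(1)=\E\,D_\varphi(-X/L;\gamma)+o(1),
\]
which tends to zero. Thus the nonnegative variable $\eta(X,X+W)$ has mean zero. Since $(X,X+W)$ has a positive density, $\eta=0$ almost everywhere.
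\end{proof}

\begin{theorem}\label{thm:pairs}
Let $\varphi$ be a pair kernel on $\R^d$, $d\geq2$. The depth $D_\varphi$ is monotone and vanishes at infinity if and only if $\varphi$ agrees almost everywhere with a projective pseudometric on $\Sp$.
\end{theorem}

\begin{proof}
$\Leftarrow$) This is Lemma~\ref{lm:sufficient}.

$\Rightarrow$) Let $A_j$ be a random matrix with a smooth density supported in $\{A:\Vert A-\mathrm{Id}\Vert\leq\frac1{2j}\}$, and put
\[
\varphi_j(x,y)=\E\,\varphi(A_jx,A_jy).
\]
For fixed $j$, the laws of $A_jB$ and $A_j$ differ by $O(\Vert B-\mathrm{Id}\Vert)$ in total variation. Hence $\varphi_j$ is a regular pair kernel. Its depth is $\E\,D_\varphi(A_jq;A_jF)$, where $A_jF$ is the image of $F$. This depth is monotone and vanishes at infinity. By Lemma~\ref{lm:equal}, $\varphi_j$ agrees almost everywhere with a projective pseudometric $\delta_j$.

The $\delta_j$ are uniformly bounded, and $\varphi_j\to\varphi$ locally in $L^1$. It remains to show that the $\delta_j$ are equicontinuous. A subsequence then converges uniformly to a projective pseudometric, which equals $\varphi$ almost everywhere.

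For $\Vert A-\mathrm{Id}\Vert\leq\frac12$, the density of $A\gamma$ is at most a constant times the Gaussian density with covariance $4\,\mathrm{Id}$. Since $\varphi\geq0$ and $D_\varphi$ vanishes at infinity, there is a function $\omega$, independent of $j$ and tending to zero at infinity, such that
\[
D_{\delta_j}(q;\gamma)\leq\omega(\Vert q\Vert).
\]

Next, if $y\neq0$ is a nonnegative combination of nonzero vectors $v_0,\dots,v_l$, then
\begin{equation}\label{eq:chain}
\delta_j(y,v_0)\leq\sum_{i<l}\delta_j(v_i,v_{i+1}).
\end{equation}
Indeed, write $y=av_0+y_1$, where $y_1$ is a nonnegative combination of $v_1,\dots,v_l$. If $y_1=0$, the left side is zero. Otherwise
\[
\delta_j(y,v_0)\leq\delta_j(y_1,v_0)\leq\delta_j(y_1,v_1)+\delta_j(v_1,v_0),
\]
and we use induction on $l$.

Let $u,u'\in\Sp$ with $\Vert u-u'\Vert\leq r$. Take $v_i=u+rZ_i$ for independent $Z_0,\dots,Z_d\sim\gamma$. With a probability $p>0$ that depends only on $d$, the convex hull of the $Z_i$ contains the unit ball. In that event~\eqref{eq:chain} applies to both $u$ and $u'$. Taking expectations gives
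\[
p\,\delta_j(u,u')\leq2d\,D_{\delta_j}(-u/r;\gamma)\leq2d\,\omega(1/r).
\]
Together with the triangle inequality, this proves equicontinuity.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:angle}
If a pair kernel is rotation invariant, and its depth is monotone and vanishes at infinity, then this depth is a constant multiple of $\AD$.
\end{corollary}

\begin{proof}
The pseudometric of Theorem~\ref{thm:pairs} is symmetric and rotation invariant. It is therefore a continuous function $f$ of the angle. Additivity gives $f(a+b)=f(a)+f(b)$ for $a+b\leq\pi$, so $f$ is linear.
\end{proof}

\begin{corollary}\label{cor:region}
Let $R$ be an influence region of order two that commutes with scalings and whose values are bounded sets. If its depth is monotone, then this depth is identically zero. In particular, the $\beta$-skeleton depth is not monotone for any $1\leq\beta<\infty$ and any $d\geq2$.
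\end{corollary}

\begin{proof}
The depth vanishes at infinity because the regions are bounded. The symmetrized kernel takes values in $\{0,\frac12,1\}$, and by Theorem~\ref{thm:pairs} it agrees almost everywhere with a continuous pseudometric. Since $\Sp\times\Sp$ is connected, this pseudometric is constant, and hence zero.
\end{proof}

Corollary~\ref{cor:region} also covers the ball based $\beta$-skeleton regions mentioned in~\cite{bremner}, lenses defined by an arbitrary norm, and the axis-parallel box spanned by two points.

\begin{note}
Using the Mahalanobis distance does not restore monotonicity. Let $\varphi$ be scale invariant, and suppose that $D_\varphi(\Sigma^{-1/2}q;\Sigma^{-1/2}F)$ is monotone for all symmetric $F$ with a finite covariance matrix $\Sigma$. Then $D_\varphi$ is monotone whenever $\Sigma$ is a multiple of the identity. Every symmetric distribution is a total variation limit of such distributions: truncate it, and mix in a suitable Gaussian with small weight. By Note~\ref{note:tv}, $D_\varphi$ itself is monotone.
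\end{note}

\begin{note}
For $d\geq4$, Theorem~\ref{thm:pairs} includes depths that are not integrated dual depths. The reason, familiar from Pogorelov's work~\cite{pogorelov}, is that~\eqref{eq:crofton} admits some signed measures. Let $m$ have density $-1$ on two small antipodal caps and $+1$ elsewhere. Then $\delta_m(u,v)+\delta_m(v,w)-\delta_m(u,w)$ is twice the measure of the set of $\xi$ for which $\xi^\perp$ separates $v$ from both $u$ and $w$. For a unit vector $z\perp u,v,w$, this set is a union of half great circles from $z$ to $-z$. If the caps are small, each half circle contributes a positive amount. So $\delta_m$ is a projective pseudometric.

Moreover, $\delta_m$ determines the integrals $\int\sgn\langle\xi,u\rangle\sgn\langle\xi,v\rangle\,dm(\xi)$. The hemispherical transform maps the odd polynomials onto themselves~\cite{rubin}. Hence $\delta_m$ determines the integral of every product of two odd polynomials, and so it determines the even measure $m$. Thus no positive measure gives the same pseudometric.
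\end{note}

\section{Algorithms for Computing the Angle Depth}

Let $S=\{x_1,\dots,x_n\}$ and $q\notin S$. We use the real RAM model with unit cost for evaluating an angle. The sample depth
\[
\AD(q;S)=\frac{1}{\pi\binom n2}\sum_{i<j}\angle x_iqx_j
\]
can be evaluated directly in $O(dn^2)$ time. In the plane, the sorting and binary search scheme used for spherical depth in~\cite{bremner} applies once prefix sums are added.

\begin{itemize}
\item \textbf{Sorting:} Sort the polar angles of the points $x_i-q$ as $0\leq\theta_1\leq\dots\leq\theta_n<2\pi$. Compute $P_i=\theta_1+\dots+\theta_i$ for all $i$.
\item \textbf{Summing:} For each $i$, find the largest $l$ with $\theta_l\leq\theta_i+\pi$ by binary search. Then
\[
\sum_{j>i}\angle x_iqx_j=(P_l-P_i)-(l-i)\theta_i+(n-l)(2\pi+\theta_i)-(P_n-P_l).
\]
\end{itemize}

\paragraph{Time complexity:} Both steps take $O(n\log n)$ time. Thus the depth singled out by Corollary~\ref{cor:angle} can be computed within the same bounds as spherical depth.

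\section{A Lower Bound for the Order of an Influence Region}

\begin{defn}
An influence region is \emph{polyconvex} if $R(x)=K_1(x)\cup\dots\cup K_N(x)$, where $N$ is fixed and each $K_j$ is a Borel map into the compact convex subsets of $\R^d$, with the empty set allowed. A \emph{body of $x$} is a set $K_j(x')$ with nonempty interior, where $x'$ is any reordering of $x$.
\end{defn}

In this section, $R$ is a polyconvex influence region of order $k\leq d$ that commutes with translations and rotations, and its depth is monotone. We do not assume scale invariance, continuity, or symmetry in the arguments. We write $\lin(x)$ for the span of the differences $x_i-x_j$. Its dimension is at most $d-1$.

The idea is as follows. Whenever a ray from the center enters one region, it must leave another region at the same point. Convexity forces the common boundary to be flat. Rotation invariance then forces its normal into $\lin(x)$, and such boundaries cannot enclose a bounded set.

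Fix a ray $\{c+te:t>0\}$. It meets $R(x)$ in at most $N$ intervals. Among the components of positive length, call the left endpoints other than $c$ \emph{entry points}, and call the right endpoints \emph{exit points}. Let $\In(x)$ and $\Out(x)$ be their counting measures on $(0,\infty)$. Each has mass at most $N$.

A \emph{pattern} $\tau$ is a sequence of $k$ positive integers $i_1,\dots,i_k$ with signs $s_1,\dots,s_k$. It is \emph{proper} if the integers are distinct. Given vectors $y_1,y_2,\dots$, we put
\[
x_\tau=(c+s_1y_{i_1},\dots,c+s_ky_{i_k}).
\]

\begin{lemma}\label{lm:match}
Fix $c$ and $e$, and let $y_1,y_2,\dots$ be independent observations from $\gamma$. Almost surely, for every proper pattern $\tau$, each entry point of $R(x_\tau)$ is an exit point of $R(x_{\tau'})$ for some proper pattern $\tau'$.
\end{lemma}

\begin{proof}
The distributional derivative of $t\mapsto I(c+te\in R(x))$ on $(0,\infty)$ is $\In(x)-\Out(x)$. Monotonicity therefore gives the inequality of measures $\E\In(X)\leq\E\Out(X)$, where $X$ is a sample of size $k$ from any distribution symmetric about $c$.

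Fix $y_1,\dots,y_m$. Apply this inequality to the equal mixture of the uniform distributions on the $2m$ balls of radius $r$ centered at the points $c\pm y_i$. With $U$ uniform on a product of $k$ unit balls, we get
\[
\sum_\tau\E\In(x_\tau+rU)\leq\sum_\tau\E\Out(x_\tau+rU).
\]
Here $\tau$ runs over the $(2m)^k$ patterns with indices at most $m$. At most $k^2(2m)^k/m$ of them are not proper.

Choose a countable dense set of functions $f\in C_0(0,\infty)$. For almost every $(y_1,\dots,y_m)$, each proper $x_\tau$ is a Lebesgue point of all the functions $x\mapsto\int f\,d\In(x)$ and $x\mapsto\int f\,d\Out(x)$. Drop the improper patterns on the left. Let $r\to0$ along a sequence for which their sum on the right converges weakly to a measure $\mu$. Then
\[
\sum_{\tau\text{ proper}}\In(x_\tau)\leq\sum_{\tau\text{ proper}}\Out(x_\tau)+\mu,
\]
and the mass of $\mu$ is at most $Nk^2(2m)^k/m$.

Evaluate both sides on the set of entry points that are not exit points of any of these proper patterns. It follows that at most $Nk^2(2m)^k/m$ proper patterns have such an unmatched entry point. For Gaussian $y_i$, all proper patterns with indices at most $m$ have the same probability of having one. This probability is therefore $O(1/m)$. Letting $m\to\infty$ completes the proof.
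\end{proof}

\begin{lemma}\label{lm:flat}
Let $K$ and $K'$ be compact convex sets with nonempty interiors, and let $c\notin K$. Suppose that, for a set of directions of positive measure, the ray from $c$ meets both interiors and enters $K$ at the point where it leaves $K'$. Then a hyperplane weakly separates $K$ and $K'$.
\end{lemma}

\begin{proof}
Take $c=0$. On the open convex cone of vectors whose rays meet both interiors, define
\[
a(v)=\max\{s>0:v/s\in K\},\qquad b(v)=\min\{s>0:v/s\in K'\}.
\]
The set $\{(v,s):s>0,\ v/s\in K\}$ is convex, and so is the corresponding set for $K'$. Hence $a$ is concave and $b$ is convex.

The concave function $a-b$ vanishes on a set of positive measure. If it were positive somewhere, its zero set would lie in the boundary of the convex set $\{a>b\}$, which has measure zero. So $a\leq b$ everywhere. A common interior point $v$ of $K$ and $K'$ would satisfy $a(v)>1>b(v)$. Thus the interiors are disjoint, and the sets can be separated.
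\end{proof}

\begin{defn}
A hyperplane is a \emph{wall} of $x$ if it meets $\partial R(x')$ in a set of positive $(d-1)$-dimensional area, for some reordering $x'$ of $x$. For a nonempty $J\subseteq\{1,\dots,k\}$, let $x+v_J$ be obtained by adding $v$ to the points $x_i$ with $i\in J$. A hyperplane is \emph{$J$-persistent} for $x$ if it is a wall of $x+v_J$ for a set of $v\in\R^d$ of positive measure.
\end{defn}

The boundary of $R(x')$ has finite area, and two distinct hyperplanes meet in a set of area zero. Hence each $x$ has only countably many walls.

\begin{lemma}\label{lm:normal}
The normal of every $J$-persistent hyperplane for $x$ belongs to $\lin(x)$.
\end{lemma}

\begin{proof}
Let $\sigma_v$ be the area measure on the union of the sets $\partial R(x')$ over the reorderings $x'$ of $x+v_J$. The finite measure
\[
\int\frac{\sigma_v}{1+\sigma_v(\R^d)}\,d\gamma(v)
\]
vanishes on every flat of codimension two, and it is positive on every $J$-persistent hyperplane. So the set $\mathcal P$ of these hyperplanes is countable.

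If $J=\{1,\dots,k\}$, then $\mathcal P$ is invariant under all translations, and therefore it is empty. Otherwise fix $j\notin J$. Let $V\subseteq\lin(x)$ be spanned by the differences of points within $J$ and the differences of points outside $J$. Then $\dim V\leq k-2\leq d-2$.

Consider the motions $g(z)=x_j+Q(z-x_j)$, where $Q$ is the identity on $V$ and a rotation on $V^\perp$. Each such $g$ fixes the points outside $J$ and moves all the points in $J$ by one vector $v_0$. Thus $g(x+v_J)=x+(v_0+Qv)_J$, and so $g$ maps $\mathcal P$ to itself.

These motions form a connected group and $\mathcal P$ is countable. Hence they fix every member of $\mathcal P$, and also its unit normal. Since $\dim V^\perp\geq2$, this normal lies in $V$.
\end{proof}

\begin{lemma}\label{lm:shared}
Let $x=(c+y_1,\dots,c+y_k)$. Let $\tau$ be a proper pattern that is not a reordering of the indices $1,\dots,k$ with all signs positive. For almost every choice of $c$ and of the finitely many $y_i$ involved, every common wall of $x$ and $x_\tau$ has its normal in $\lin(x)$.
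\end{lemma}

\begin{proof}
Use $c$ and $x_i=c+y_i$ as coordinates, so that the entries of $x_\tau$ have the form $x_i$ or $2c-x_i$. We define a motion of the parameters, depending on $v\in\R^d$.
\begin{itemize}
\item If $\tau$ omits an index $i\leq k$, put $J=\{i\}$ and move $x_i$ by $v$.
\item Otherwise, let $J\neq\emptyset$ be the set of indices with a negative sign. Move the points $x_i$, $i\in J$, by $v$, and move $c$ by $v/2$.
\end{itemize}
In both cases $x$ becomes $x+v_J$, while $x_\tau$ and the set of $J$-persistent hyperplanes are unchanged.

The orbits of this motion are parallel $d$-dimensional flats in the parameter space. On one such flat, $x_\tau$ has countably many walls. Each of them that is not $J$-persistent is a wall of $x+v_J$ only for a null set of $v$. The set of parameters with a common wall that is not $J$-persistent is a projection of a Borel set, so it is Lebesgue measurable. By Fubini's theorem it is null. Lemma~\ref{lm:normal} now applies.
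\end{proof}

\begin{theorem}\label{thm:order}
Let $R$ be a polyconvex influence region of order $k$ in $\R^d$, $d\geq2$, that commutes with translations and rotations. If its depth is monotone and not identically zero, then $k\geq d+1$.
\end{theorem}

\begin{proof}
Suppose that $k\leq d$. The depth is continuous, and its integral over $q$ is the expected volume of the region. Hence the tuples $x$ that have a body form a set of positive measure.

For such an $x$, choose a unit vector $w\perp\lin(x)$. Call a point $c$ \emph{good} if the following hold:
\begin{itemize}
\item $c$ lies in no body of $x$;
\item the ray from $c$ in direction $w$ meets some body of $x$;
\item this ray meets the interior of every body of $x$ that it meets.
\end{itemize}
The good points form an open set. This set is nonempty: take a line parallel to $w$ that meets a body and whose projection to $w^\perp$ avoids the boundaries of the projected bodies, and put $c$ far back on this line.

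Apply Fubini's theorem to Lemmas~\ref{lm:match} and~\ref{lm:shared}, with $c$ also drawn from $\gamma$. For almost every $x$ and almost every $c$, the vectors $y_i=x_i-c$ can be continued to an infinite sequence for which the conclusion of Lemma~\ref{lm:match} holds for almost every $e$, and the conclusion of Lemma~\ref{lm:shared} holds for all the patterns in that lemma. Fix such a choice in which $x$ has a body and $c$ is good.

For $e$ close to $w$, the ray from $c$ in direction $e$ meets exactly the same bodies of $x$ as the ray in direction $w$. After discarding a null set of directions, we may also assume that, for every $j$ and $\tau$, the ray either meets the interior of $K_j(x_\tau)$ or meets this set in at most one point.

Let $p(e)$ be the first point of the ray that lies in a body of $x$. It is an entry point of $R(x')$ for a reordering $x'$ of $x$, and the ray enters a body $K\subseteq R(x')$ there. By Lemma~\ref{lm:match}, it is also an exit point of some $R(x_\tau)$, and the ray leaves a body $K'\subseteq R(x_\tau)$ there. Since no body of $x$ precedes $p(e)$, the tuple $x_\tau$ is not a reordering of $x$.

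There are countably many choices of $(x',\tau,K,K')$, so one of them occurs for a set $E$ of directions of positive measure. By Lemma~\ref{lm:flat}, a hyperplane $H$ separates $K$ and $K'$. It contains $K\cap K'$, and hence all the points $p(e)$ with $e\in E$. Each of these rays continues from $H$ into the interior of $K$. Therefore $c$ lies strictly on the side of $H$ opposite to $K$.

The points $p(e)$, $e\in E$, form a subset of $H$ of positive area, and they belong to both $\partial R(x')$ and $\partial R(x_\tau)$. So $H$ is a common wall of $x$ and $x_\tau$. By Lemma~\ref{lm:shared}, $H$ is parallel to $w$. The ray from $c$ in direction $w$ then stays on one side of $H$ and misses $K$. This is a contradiction, because it meets the same bodies of $x$ as the rays in the directions of $E$.
\end{proof}

\begin{note}
The bound is attained, since simplicial depth is monotone~\cite{liu}. Compactness cannot be omitted. For $k=4$ and any $d$, take the slab bounded by the hyperplanes through $x_1$ and $x_2$ with normal $\xi=x_3-x_4$. Its depth is an average of the functions $2p_\xi(1-p_\xi)$, each of which is nonincreasing along rays from the center.
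\end{note}

\section{Relationships Among Angle Depth, Spherical Depth, and Simplicial Depth}

Bremner and Shahsavarifar~\cite{bremner} proved that $\SphD\geq\frac23\SD$ in the plane. Their experiments suggested $\SphD\geq2\SD$ and $\LD\geq1.2\SphD$, and they asked where the true bounds lie.

\begin{theorem}\label{thm:ratio}
Let $S$ be a set of $n\geq3$ points in $\R^2$, and suppose that no line through $q$ contains two points of $S$. Then
\[
\min\{\AD(q;S),\SphD(q;S)\}\geq\frac43\Big(1-\frac2n\Big)\SD(q;S).
\]
For neither depth can $\frac43$ be replaced by a larger constant independent of $n$.
\end{theorem}

\begin{proof}
Let $T$ be the number of triangles that contain $q$. Since $\binom n3=\frac{n-2}{3}\binom n2$, it suffices to prove $T\leq\frac n4\binom n2D$, where $D$ is either of the two depths.

\emph{Angle depth.} Take a line through $q$ with $a$ points on one side and $b=n-a$ on the other. A triangle containing $q$ has a vertex $x$ that is alone on its side, and the line $xq$ separates its other two vertices. Hence
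\[
T\leq a\frac{b^2}4+b\frac{a^2}4=\frac n4\,ab.
\]
For a uniformly random line through $q$, the mean of $ab$ is $\binom n2\AD(q;S)$.

\emph{Spherical depth.} Join $x,y\in S$ if $\angle xqy\geq\frac\pi2$. By Thales' theorem, this graph has $M=\binom n2\SphD(q;S)$ edges. Let $t$ be the number of its $3$-cycles. Every triangle containing $q$ spans at least two edges, and every $3$-cycle is a triangle containing $q$. Two neighbors of $x$ form with $x$ a triangle containing $q$ exactly when the line $xq$ separates them. Counting these pairs of neighbors gives
\[
T+2t\leq\frac14\sum_x\deg(x)^2=\frac14\sum_{\text{edges }xy}\big(\deg(x)+\deg(y)\big)\leq\frac14(nM+3t).
\]
The last step holds because $\deg(x)+\deg(y)$ is at most $n$ plus the number of common neighbors of $x$ and $y$. Thus $T\leq nM/4$.

\emph{Sharpness.} Let $n=2l+1$ and $q=0$. Place one point at polar angle $0$, $l$ points at distinct angles in $(\pi-\epsilon,\pi)$, and $l$ points at distinct angles in $(\pi,\pi+\epsilon)$. Then $T=l^2$ and $M=2l$, and $\binom n2\AD(q;S)\to2l$ as $\epsilon\to0$. Both ratios to $\SD$ therefore approach $\frac{2(n-2)}{3l}$, which tends to $\frac43$.
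\end{proof}

The $\beta$-skeleton region contains the ball with the same two points as a diameter, so the inequality holds for every $1\leq\beta<\infty$. If this region contains $q$, then $\cos\angle xqy\leq1-1/\beta$ (see the proof of Lemma~2 in~\cite{bremner}). In the last example, with $\epsilon$ small, the $\beta$-skeleton depth thus equals the spherical depth. Hence $\frac43$ is the best constant for every such $\beta$, and the inequality $\LD\geq\SphD$ cannot be improved.

\section{Conclusions}

We showed that the bounded, nonnegative, translation and scale invariant kernels of two points that give a monotone depth vanishing at infinity are the projective pseudometrics on the sphere. The $\beta$-skeleton kernels with $1\leq\beta<\infty$ are not among them. Under rotation invariance, the only choice up to a factor is the angle depth, which takes $O(dn^2)$ time in general and $O(n\log n)$ time in the plane. For polyconvex influence regions that commute with rigid motions, a nonzero monotone depth needs $d+1$ points, as many as simplicial depth uses.

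For $3\leq k\leq d$, our lower bound uses both polyconvexity and rotation invariance. We do not know whether it holds for arbitrary bounded influence regions. It also remains open to classify the monotone kernels of these orders.

\end{document}
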